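# THE SAFEST PRICE CHANGE NEED NOT BE SMALL: A PHASE TRANSITION IN POLICY IMPROVEMENT WITH INVALID INSTRUMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how far a seller should move from a baseline price when the only instrumental variable (IV) may be invalid. A policy is called safe if it secures a target revenue gain under the largest possible violation of exogeneity. Existing methods compute it on a sieve, where it moves only part of the way to the plug-in optimal price. We analyze it on the Hölder class that the sieve approximates, for nearly optimal baselines, and find a phase transition at smoothness two. Above two, securing a fraction $\theta$ of the plug-in gain calls for a fraction $\sqrt\theta$ of the plug-in move, and randomizing the price is useless. Below two, under a link condition on the first stage, the shrinkage disappears: each customer segment keeps its price or moves all the way, however small the target. Randomization then raises the tolerable violation by an explicit amount. For Lipschitz demand in a single market, the tolerable radius is multiplied by eight under Laplace first-stage noise and is replaced by its fourth root under Gaussian noise. At smoothness exactly two, we identify the curvature threshold between gradual adjustment and a jump.

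## 1 INTRODUCTION

### 1.1 BACKGROUND AND MOTIVATION

A seller who distrusts a demand estimate is usually advised to change prices only a little. Anonymous (2026) gives a framework in which this advice can be tested. The ambiguity set contains the Hölder demand functions that violate the IV moment condition by at most $\rho$. The *gain radius* is the largest $\rho$ at which some policy still guarantees an improvement $\delta$ over a baseline, and a policy that does so is called *safe*. That paper replaces the Hölder class by a linear sieve and studies estimation. It does not ask where the safe price lies.

We ask whether the safest price change is a small one. Suppose that the baseline is at distance $\varepsilon$ from the plug-in optimum, so that the available gain is of order $\varepsilon^2$. A perturbation of demand with smoothness $s$ needs width $\varepsilon^{2/s}$ to reach this height.

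If $s>2$, the perturbation is much wider than the move. It acts as an error in slope, and a shorter move is less exposed to it. If $s<2$, it is much narrower than the move. An adversary can raise demand at the old price and lower it at the new one, at a cost that does not depend on the distance between them. Invalidity then acts as a fixed charge for changing the price, and a seller who pays that charge should move all the way.

### 1.2 CONTRIBUTIONS

Our results concern the population problem with finitely many customer segments, as $\varepsilon\to0$.

(i) **A Square-Root Law for Smooth Demand:** For $s>2$, or on a fixed smooth sieve, the safe policy covers a fraction $\sqrt\theta$ of the plug-in move in a weighted root-mean-square sense. This holds for every complete instrument (Theorem 1).

(ii) **All-or-Nothing Pricing and the Value of Randomization:** For $s<2$, the fraction covered in each segment can accumulate only at zero or one. We find the exact asymptotics of the gain radius with and without price lotteries, for mildly and severely ill-posed first stages (Theorem 2). We also compute the robustness lost by using the sieve policy (Corollary 1).

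(iii) **The Critical Case:** For $s=2$ and one segment, the safe step vanishes with the target when an explicit curvature ratio is below one. It stays bounded away from zero when the ratio exceeds one (Theorem 3).

### 1.3 RELATED WORK

**Safe Policy Improvement.** The ambiguity set, gain radius and safe policy are due to Anonymous (2026), which is the closest work. The gain radius is a breakdown point in the sense of Masten & Poirier (2020). Petrik et al. (2016) and Kallus & Zhou (2018) study worst-case improvement with discrete actions. For continuous actions, damping the plug-in decision goes back at least to Brainard (1967), and Montiel Olea et al. (2026) give it a decision-theoretic justification under sampling noise. Lin & Syrgkanis (2026) find infinitesimal improving shifts of the natural treatment using a valid instrument. To our knowledge, the dependence of the safest step length on smoothness has not been determined.

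**Randomized Robust Pricing.** Randomization is known to help under ambiguity (Manski, 2007). Guan & Mišić (2023) show that it does not help when all candidate revenue functions are concave. The statement about lotteries in Theorem 1 is a local version of that principle. Our contribution on this topic is the exact gain for $s<2$. Ilut et al. (2020) derive sticky prices from nonparametric demand ambiguity, through kinks at previously observed prices.

**Nonparametric IV under Misspecification.** Deaner (2019) shows that a small invalidity does more harm on a compact smoothness class than in a parametric model. That work concerns bias and identified sets. We use a link condition of the type in Chen & Reiss (2011), the renormalization idea of Donoho & Low (1992), and an inequality of Hörmander (1954).

## 2 PRELIMINARIES

### 2.1 PRICING WITH AN INVALID INSTRUMENT

The data consist of a segment $X\in\{1,\dots,J\}$ with probabilities $w_x>0$, a price $P\in I=[\underline p,\bar p]\subset(0,\infty)$, an instrument $Z$, and a square-integrable demand $Y$. Write $s=m+\nu$ with $m$ a nonnegative integer and $\nu\in(0,1]$. Define the *quotients* and the Hölder norm of a function $g$ by

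$$\nabla g(t,t')=\frac{g^{(m)}(t)-g^{(m)}(t')}{(t-t')^\nu}\quad(t>t'),\qquad \|g\|_s=\max_{j\le m}\|g^{(j)}\|_\infty+\sup|\nabla g|.$$

Let $f_x=f(x,\cdot)$ and $\mathcal S=\{f:\|f_x\|_s\le B\text{ for all }x\}$. The ambiguity set of Anonymous (2026) is

$$\mathcal F(\rho;\mathcal S)=\Big\{f\in\mathcal S:\ \mathbb E\big[\{\mathbb E[Y-f(X,P)\mid X,Z]\}^2\big]\le\rho^2\Big\}.$$

A *lottery* $\mu$ assigns a distribution $\mu_x$ on $I$ to each segment and has value $V_f(\mu)=\sum_xw_x\int pf_x(p)\,\mu_x(dp)$. A deterministic policy $\pi$ assigns a single price. Since $\pi$ denotes policies, we write $\varpi=3.14159\ldots$

### 2.2 THE PLUG-IN DEMAND CURVE

Let $T_xu=\mathbb E[u(P)\mid X=x,Z]$, with the $L^2$ norm of the law of $Z$ given $X=x$.

**Assumption 1.** (i) There is a function $\bar f$ with $\bar f_x\in C^\infty(I)$ and $\|\bar f_x\|_s<B$ whose residual $\mathbb E[Y-\bar f(X,P)\mid X,Z]$ is orthogonal to $\mathbb E[u(X,P)\mid X,Z]$ for every continuous $u$. (ii) The revenue $R_x(p)=p\bar f_x(p)$ has a unique maximizer $p_x$, which is interior, and $\kappa_x=-R_x''(p_x)>0$. (iii) Each $T_x$ is injective on $C(I)$.

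Thus $\bar f$ is the curve that nonparametric IV regression targets. It need not be the true demand. Let $q$ be the mean square of its residual, and put $r=\sqrt{\rho^2-q}$. By orthogonality,

$$\mathcal F(\rho;\mathcal S)=\bar f+\mathcal U(r),\qquad \mathcal U(r)=\Big\{u:\ \bar f+u\in\mathcal S,\ \sum_xw_x\|T_xu_x\|^2\le r^2\Big\}.\tag{1}$$

We measure all radii by $r$, which equals $\rho$ when $\bar f$ solves the IV equation.

## 3 METHODOLOGY

### 3.1 SAFE POLICIES AND THEIR STEPS

Fix $d_x\ne0$ and take the baseline $\pi_0(x)=p_x-\varepsilon d_x$. Set $D_x=\kappa_xd_x^2/2$ and $D=\sum_xw_xD_x$. The plug-in gain is

$$\Delta=\sum_xw_x\{R_x(p_x)-R_x(\pi_0(x))\}=\{D+o(1)\}\varepsilon^2 .$$

The target is $\delta=\theta\Delta$ for a fixed $\theta\in(0,1)$. The *step* of a deterministic policy is

$$\tau_x(\pi)=\frac{\pi(x)-\pi_0(x)}{p_x-\pi_0(x)},$$

which is zero at the baseline and one at the plug-in optimum. The worst-case improvement is

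$$W(\mu,r)=\min_{u\in\mathcal U(r)}\{V_{\bar f+u}(\mu)-V_{\bar f+u}(\pi_0)\}.$$

Let $M_{\rm det}(r)$ and $M_{\rm lot}(r)$ be its suprema over deterministic policies and over lotteries. The *tolerance* of a policy is $r(\mu)=\sup\{r:W(\mu,r)\ge\delta\}$. The gain radii $r_{\rm det}$ and $r_{\rm lot}$ are defined in the same way from $M_{\rm det}$ and $M_{\rm lot}$. A *safe policy* is a deterministic $\pi^\star$ with $W(\pi^\star,r_{\rm det})\ge\delta$.

In the *sieve problem*, $\mathcal S$ is replaced by a fixed finite-dimensional space of functions that are $C^2$ in price. We require this space to contain $\bar f$ and the segment indicators.

**Proposition 1.** *Under Assumption 1, $\mathcal U(r)$ shrinks to $\{0\}$ in the $C^m$ norm as $r\to0$. For small $\varepsilon$, we have $0<r_{\rm det}\le r_{\rm lot}=O(\varepsilon)$, a safe policy exists, and $W(\pi^\star,r_{\rm det})=M_{\rm det}(r_{\rm det})=\delta$. The same holds in the sieve problem, with $C^2$ in place of $C^m$.*

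### 3.2 THE RESOLUTION OF AN INSTRUMENT

Let $(e_k)_{k\ge0}$ be the orthonormal basis of $L^2(I)$ with $e_k(p)\propto\cos\{\xi_k(p-\underline p)\}$ and $\xi_k=\varpi k/|I|$. For numbers $\sigma_k>0$, define $\Sigma e_k=\sigma_ke_k$.

**Assumption 2.** For each $x$, $\|T_xu\|^2=\langle\Sigma u,Q_x\Sigma u\rangle$, where $Q_x$ is a bounded positive operator on $L^2(I)$ with bounded inverse. Moreover, one of the following holds.

(M) *Mildly ill-posed.* $\sigma_k\xi_k^a\to1$ for some $a\ge0$, and $Q_x$ differs by a compact operator from multiplication by a continuous function $\lambda_x>0$.

(S) *Severely ill-posed.* $\xi_k^{-\alpha}\log(1/\sigma_k)\to c_0$ for some $\alpha,c_0>0$.

The first sentence is the two-sided link condition $\|T_xu\|\asymp\|\Sigma u\|$.

**Example 1** (Additive first stage). *Let $Z$ have a continuous positive density on $I$ in each segment, and let $P$ be $Z+V$ reflected into $I$. The noise $V$ is symmetric and independent of $(X,Z)$, and it may be correlated with the demand shock. Then $T_xe_k=\mathbb E[\cos(\xi_kV)]e_k$. Hence $V=0$ gives (M) with $a=0$, Laplace noise gives (M) with $a=2$, and Gaussian noise gives (S) with $\alpha=2$.*

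We define a resolution $h_x(r)$, an exponent $\gamma$, and a loss scale $\ell(r)\propto h_x(r)^s$, with $\ell(0)=0$.

| | $h_x(r)$ | $\gamma$ | $\ell(r)$ |
|---|---|---|---|
| (M) | $\{r/\sqrt{\lambda_x(p_x)}\}^{1/(s+a+1/2)}$ | $s/(s+a+1/2)$ | $r^\gamma$ |
| (S) | $\{c_0/\log(1/r)\}^{1/\alpha}$ | $0$ | $\{\log(1/r)\}^{-s/\alpha}$ |

### 3.3 THE LOCAL AMBIGUITY SET

Let $s\le2$ and fix a segment. We now describe the set (1) as seen at scale $h_x(r)$ near $p_x$. Put $B_*=B-\max_{j\le m}\|\bar f_x^{(j)}\|_\infty$. Let $b=\bar f_x^{(s)}(p_x)$ if $s$ is an integer, and $b=0$ otherwise. By Assumption 1(i), the interval $\mathcal J=[-B_*-b,\,B_*-b]$ has zero in its interior.

The *spectrum* of a bounded function is the support of its Fourier transform, with the convention $\hat\psi(\xi)=\int\psi(t)e^{-i\xi t}dt$. Let $\mathcal D$ be the real Schwartz functions whose spectrum is a compact subset of $\mathbb R\setminus\{0\}$. Let $|\partial|^a$ be the Fourier multiplier $|\xi|^a$. Fix an even Schwartz function $\phi$ with $1_{[-1/4,1/4]}\le\hat\phi\le1_{[-1/2,1/2]}$, and set $\phi_R=\phi(\cdot/R)/R$.

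Let $\mathcal C$ be the set of bounded $U\in C^m(\mathbb R)$ whose quotients lie in $\mathcal J$ and for which $\|U*\phi_R\|_\infty\to0$ as $R\to\infty$. In case (M), define

$$N(U)=\sup\Big\{\int U\psi:\ \psi\in\mathcal D,\ \||\partial|^a\psi\|_2\le1\Big\}.$$

In case (S), let $N(U)=0$ if the spectrum of $U$ avoids $(-1,1)$, and $N(U)=\infty$ otherwise. A family $(U_i)$ of one or two members of $\mathcal C$ is *admissible* if $\sum_iN(U_i)^2\le1$. Admissibility is invariant under translation. Finally, define $A_x$ and $c_x$ by

$$A_x=\sup\{U(0):U\text{ admissible}\},\qquad c_x\,\ell(r)=p_xA_x\,h_x(r)^s .\tag{2}$$

Appendix A.3 shows that $0<A_x<\infty$.

## 4 THEORETICAL RESULTS

All limits are taken as $\varepsilon\to0$ unless stated otherwise.

**Theorem 1** (Smooth demand). *Suppose that Assumption 1 holds. Consider the Hölder problem with $s>2$, or the sieve problem. For small $\varepsilon$, the safe policy is unique and $r_{\rm lot}=r_{\rm det}$. Moreover,*

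$$\frac1D\sum_xw_xD_x\,\tau_x(\pi^\star)^2\longrightarrow\theta .$$

*In particular, $\tau(\pi^\star)\to\sqrt\theta$ when $J=1$.*

The limit depends on neither the instrument nor the sieve. To state the result for rough demand, define for $z\in[0,1]^J\setminus\{0\}$

$$n(z)=\Big\{\sum_xw_x(z_xc_x)^{2/(2-\gamma)}\Big\}^{1-\gamma/2},\qquad \Lambda(z)=\frac{\sum_xw_xz_xD_x-\theta D}{n(z)} .$$

Let $\Lambda_{\rm det}$ and $\Lambda_{\rm lot}$ be the maxima of $\Lambda$ over the nonzero points of $\{0,1\}^J$ and of $[0,1]^J$. Both are positive and attained.

**Theorem 2** (Rough demand). *Suppose that Assumptions 1 and 2 hold and $s<2$.*

*(i) The gain radii satisfy*

$$\frac{\ell(r_{\rm det})}{\varepsilon^2}\longrightarrow\frac{\Lambda_{\rm det}}{2^{1-\gamma/2}},\qquad\frac{\ell(r_{\rm lot})}{\varepsilon^2}\longrightarrow\Lambda_{\rm lot}.$$

*(ii) The step vector $\tau(\pi^\star)$ is bounded. Each of its limit points belongs to $\{0,1\}^J$ and attains $\Lambda_{\rm det}$. In particular, when $J=1$, $\tau(\pi^\star)\to1$ for every $\theta\in(0,1)$.*

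*(iii) In case (M), $r_{\rm lot}/r_{\rm det}$ converges to a limit that is at least $2^{(s+2a+1)/(2s)}$, with equality when $J=1$. In case (S), $\log r_{\rm det}/\log r_{\rm lot}\to2^{\alpha/s}$ for every $J$.*

The target therefore determines which segments are repriced, but it has no first-order effect on how far their prices move.

The proof gives a simple lottery whose tolerance attains the second limit in (i). Let $z$ attain $\Lambda_{\rm lot}$. In segment $x$, keep the baseline with probability $1-z_x$, and otherwise charge $p_x$ plus noise of width $\varepsilon^{1/2+1/s}$. This noise costs $o(\varepsilon^2)$ in revenue and averages out any dent in demand near the new price. The adversary can then attack only the baseline.

**Corollary 1** (Cost of the sieve policy). *Under the conditions of Theorem 2 with $J=1$, let $\pi_{\rm sv}$ be the safe policy of the sieve problem. Its tolerance in the Hölder problem satisfies*

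$$\frac{\ell\{r(\pi_{\rm sv})\}}{\ell(r_{\rm det})}\longrightarrow\frac{2\sqrt\theta}{1+\sqrt\theta}<1 .$$

For rough demand, the sieve policy is thus less robust than the plug-in price, and it also earns less under $\bar f$. The ratio tends to zero with $\theta$, so the loss is greatest for the seller who puts the most weight on robustness.

At $s=2$, the perturbation and the move have comparable widths. For $J=1$, define

$$\bar B=\frac{B_*^2-b^2}{B_*},\qquad\beta=\frac{p_1\bar B}{2\kappa_1}.$$

The ratio $\beta$ compares the curvature available to the adversary with the curvature of revenue.

**Theorem 3** (Critical smoothness). *Suppose that Assumptions 1 and 2 hold, $s=2$ and $J=1$. For each $\theta$, let $\tau(\theta)$ be any limit point of $\tau(\pi^\star)$.*

*(i) If $\beta<1$, then $\tau(\theta)\sim\sqrt{\theta/(1-\beta)}$ as $\theta\to0$. In case (S), $\tau(\theta)=\sqrt{\theta/(1-\beta)}$ for every $\theta\le1-\beta$.*

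*(ii) If $\beta>1$, then $\inf_{0<\theta<1}\tau(\theta)>0$.*

**Remark 1.** We do not treat continuous covariates, sampling error, the boundary value $\beta=1$, or lotteries at $s=2$. Theorems 2 and 3 rely on Assumption 2, which we do not claim for the Gaussian-copula design simulated by Anonymous (2026).

## 5 WORKED EXAMPLES

Take one segment, Lipschitz demand ($s=1$), the first stages of Example 1, and $\theta=1/4$. The table evaluates Theorem 2 and Corollary 1 to leading order and involves no simulation. The last three columns give each policy's tolerance.

| Policy | Step | Gain under $\bar f$ | $V=0$ | Laplace $V$ | Gaussian $V$ |
|---|---|---|---|---|---|
| Sieve safe policy | $1/2$ | $3\Delta/4$ | $0.54\,r_{\rm det}$ | $0.24\,r_{\rm det}$ | $r_{\rm det}^{9/4+o(1)}$ |
| Hölder safe policy | $1$ | $\Delta$ | $r_{\rm det}$ | $r_{\rm det}$ | $r_{\rm det}$ |
| Plug-in price plus noise | $1$ | $\Delta$ | $2\,r_{\rm det}$ | $8\,r_{\rm det}$ | $r_{\rm det}^{1/4+o(1)}$ |

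The factor two for $V=0$ can be seen directly. Against the lottery, the adversary needs one triangular bump of some height $t$ at the baseline, and its squared norm is proportional to $t^3$. Against a fixed price, a bump and a dent of height $t/2$ suffice. Their total squared norm is $2/8$ as large, so the radius is halved.

## A PROOFS

### A.1 PROOF OF PROPOSITION 1

*Proof.* The sets $\mathcal U(r)$ are nested. They are compact in $C^m$ by the Arzelà–Ascoli theorem, and their intersection is $\{0\}$ by injectivity. This gives the first claim. In the sieve problem, the claim follows from injectivity and the equivalence of norms in finite dimension.

Add the constant $k_x=-R_x'(\pi_0(x))=O(\varepsilon)$ to $\bar f_x$. For small $\varepsilon$, the result lies in $\mathcal S$, or in the sieve. Its revenue $R_x(p)+k_xp$ is maximized in a fixed neighborhood of $p_x$ on which it is strictly concave, and it is stationary at $\pi_0(x)$. The baseline is therefore optimal for this demand. Hence $M_{\rm lot}(r)\le0$ for $r\ge\max_x|k_x|$, and $r_{\rm lot}=O(\varepsilon)$.

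For $r<r'$, convexity gives $(r/r')\,\mathcal U(r')\subset\mathcal U(r)\subset\mathcal U(r')$. Together with the first claim and equicontinuity in price, this shows that $W(\pi,r)$ is jointly continuous. Thus $M_{\rm det}$ is continuous, nonincreasing and attained. Since $M_{\rm det}(0)=\Delta>\delta$, the remaining claims follow. □

### A.2 PROOF OF THEOREM 1

*Proof.* Write $G(\mu,u)=V_{\bar f+u}(\mu)-V_{\bar f+u}(\pi_0)$, which is affine in $u$. By Proposition 1, $\mathcal U(r)$ shrinks to zero in $C^2$. So there is an $r_0>0$ with the following property. For every $u\in\mathcal U(r_0)$, each perturbed revenue function has its maximum in a fixed neighborhood of $p_x$ on which it is strictly concave. The optimal policy $\pi_u$ is then unique and continuous in $u$.

Fix $r\le r_0$, let $u^*$ minimize $G(\pi_u,u)$ over $\mathcal U(r)$, and put $\pi^*=\pi_{u^*}$. For $u\in\mathcal U(r)$ and $u_t=(1-t)u^*+tu$ with $0<t\le1$,

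$$G(\pi^*,u^*)\le G(\pi_{u_t},u_t)\le(1-t)\,G(\pi^*,u^*)+t\,G(\pi_{u_t},u).$$

Rearranging and letting $t\downarrow0$ gives $G(\pi^*,u)\ge G(\pi^*,u^*)$. Therefore every lottery $\mu\neq\pi^*$ satisfies

$$W(\mu,r)\le G(\mu,u^*)<G(\pi^*,u^*)=W(\pi^*,r).$$

Since $r_{\rm lot}<r_0$ for small $\varepsilon$, this proves uniqueness and $r_{\rm lot}=r_{\rm det}$.

Now take $r=r_{\rm det}\to0$. Then $u^*\to0$ in $C^2$ and $\pi^\star(x)=\pi^*(x)\to p_x$. A Taylor expansion of each perturbed revenue function about its maximizer gives

$$\theta\Delta=G(\pi^\star,u^*)=\frac12\sum_xw_x\{\kappa_x+o(1)\}\{\pi^\star(x)-\pi_0(x)\}^2 .$$

Dividing by $\varepsilon^2D$ completes the proof. □

### A.3 CONVERGENCE TO THE LOCAL AMBIGUITY SET

Let $s\le2$ and fix a segment $x$. Write $h=h_x(r)$, $\lambda=\lambda_x(p_x)$, $Q=Q_x$, and

$$\mathcal U_x(r)=\{u:\|\bar f_x+u\|_s\le B,\ \|T_xu\|\le r\}.$$

Let $I'$ be a compact interval in the interior of $I$ that has $p_x$ in its own interior. Put $\chi(t)=\phi(t/2)^2/\phi(0)^2$. This Schwartz function satisfies $0\le\chi\le1$ and $\chi(0)=1$, and its spectrum lies in $[-1/2,1/2]$.

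For a real Schwartz function $\psi$, a point $y\in I'$ and a width $H\in(0,1]$, define

$$\psi_{y,H}(p)=\sum_g\psi\Big(\frac{g(p)-y}{H}\Big),$$

where $g$ runs over the group generated by the reflections in the endpoints of $I$. On $I$, this function differs from $\psi((\cdot-y)/H)$ by less than any power of $H$ as $H\to0$, in every $C^j$ norm. Unfolding the sum gives

$$\langle\psi_{y,H},e_k\rangle=\int_{\mathbb R}\psi\Big(\frac{p-y}{H}\Big)e_k(p)\,dp .\tag{3}$$

This coefficient vanishes unless $H\xi_k$ lies in the spectrum of $\psi$. For $\psi\in\mathcal D$, replacing $\psi$ by $|\partial|^{\pm a}\psi$ multiplies it by $(H\xi_k)^{\pm a}$.

**Lemma 1** (Local limit). *Let $r\to0$ along a sequence. Let $(y_i)$ be one or two points tending to $p_x$, with $|y_1-y_2|/h\to\infty$ if there are two.*

*(a) Every $u\in\mathcal U_x(r)$ satisfies $\sup_{I'}|u|\le Ch^s$. For any choice of $u\in\mathcal U_x(r)$, the functions $h^{-s}u(y_i+h\,\cdot)$ converge locally uniformly along a subsequence to an admissible family.*

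*(b) Every admissible family is a locally uniform limit of admissible families $(\tilde U_i)$ in $\mathcal D$, each of which satisfies $h^s\sum_i(\tilde U_i)_{y_i,h}\in\mathcal U_x(r)$ eventually.*

*Proof.*

**Step 1: Two estimates.** Suppose that the spectrum of $\psi$ lies in $[-\zeta,\zeta]$ with $\zeta<1$. By (3), every $u\in\mathcal U_x(r)$ satisfies

$$|\langle u,\psi_{y,H}\rangle|\le\|\Sigma u\|\,\|\Sigma^{-1}\psi_{y,H}\|\le CrH^{1/2}\max_{\xi_k\le\zeta/H}\sigma_k^{-1}.$$

For $h\le H\le1$, the maximum is $O(H^{-a})$ in (M) and at most $r^{-\zeta^\alpha-o(1)}$ in (S). Hence, uniformly in $u$, $y$ and $H$,

$$H^{-1}|\langle u,\psi_{y,H}\rangle|\le\begin{cases}Ch^s(h/H)^{a+1/2}&\text{in (M)},\\ o(h^s)&\text{in (S)}.\end{cases}\tag{4}$$

Next consider case (M), and take $\psi_i\in\mathcal D$. The function $g=h^{-1/2}\sum_i(\psi_i)_{y_i,h}$ has $\|g\|^2\to\sum_i\|\psi_i\|_2^2$, concentrates at $p_x$, and tends weakly to zero. Thus $\|Qg-\lambda g\|\to0$, which also gives $\|Q^{-1}g-\lambda^{-1}g\|\to0$. By (3) and $\sigma_k\xi_k^a\to1$,

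$$\Sigma^{\pm1}(\psi_i)_{y_i,h}=h^{\pm a}\big\{(|\partial|^{\mp a}\psi_i)_{y_i,h}+o(h^{1/2})\big\}\quad\text{in }L^2(I).$$

Combining these facts, $\Psi=\sum_i(\psi_i)_{y_i,h}$ satisfies

$$\langle\Sigma^{\pm1}\Psi,Q^{\pm1}\Sigma^{\pm1}\Psi\rangle=\lambda^{\pm1}h^{1\pm2a}\Big\{\sum_i\||\partial|^{\mp a}\psi_i\|_2^2+o(1)\Big\}.\tag{5}$$

**Step 2: Proof of (a).** The kernel $\phi$ is even with integral one, and $\|u\|_s\le2B$. So $h^{-1}\langle u,\phi_{y,h}\rangle=u(y)+O(h^s)$ on $I'$, and (4) gives the uniform bound.

The rescaled functions are therefore bounded and have bounded quotients. Along a subsequence they converge in $C^m_{\rm loc}$ to bounded functions $U_i$. By Proposition 1, $|\nabla(\bar f_x+u)|\le B_*+o(1)$. Also $\nabla\bar f_x\to b$ when both arguments tend to $p_x$. Hence the quotients of $U_i$ lie in $\mathcal J$.

For every Schwartz function $\psi$, dominated convergence on $I'$ and rapid decay outside $I'$ give

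$$h^{-s-1}\langle u,\psi_{y_i,h}\rangle\longrightarrow\int U_i\psi .$$

Applying (4) with $\psi=\phi$, $y=y_i+ht$ and $H=Rh$ gives $\|U_i*\phi_R\|_\infty\le CR^{-1/2}$ for $R\ge1$. Thus $U_i\in\mathcal C$.

In (S), estimate (4) also shows that the spectrum of $U_i$ avoids $(-1,1)$. In (M), the Cauchy–Schwarz inequality gives $\langle u,\Psi\rangle\le r\langle\Sigma^{-1}\Psi,Q^{-1}\Sigma^{-1}\Psi\rangle^{1/2}$. Since $r^2=\lambda h^{2s+2a+1}$, equation (5) yields

$$\sum_i\int U_i\psi_i\le\Big(\sum_i\||\partial|^a\psi_i\|_2^2\Big)^{1/2}\quad\text{for all }\psi_i\in\mathcal D .$$

This implies $\sum_iN(U_i)^2\le1$.

**Step 3: Approximation in (b).** We modify each member $U$ of the family in four stages. Each change can be made arbitrarily small on compact sets.

1. Multiply $U$ by $1-\eta$. The quotients now lie in a compact subinterval of the interior of $\mathcal J$, and $\sum_iN(U_i)^2<1$. In (S), also replace $U$ by $\zeta^{-s}U(\zeta\,\cdot)$ with $\zeta>1$. This preserves the range of the quotients and separates the spectrum from $[-1,1]$.

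2. Convolve with a narrow rescaling of the density $\chi/\int\chi$. This averages the quotients and makes the spectrum compact. All derivatives are now bounded.

3. Subtract $U*\phi_R$ for large $R$. The subtracted function is uniformly small, and so are its first two derivatives, by Bernstein's inequality. The spectrum now avoids zero. Stages 2 and 3 apply even multipliers of modulus at most one, so they do not increase $N$.

4. Multiply by $\chi(\cdot/R')$ for large $R'$. The spectrum spreads by at most $1/(2R')$, so the product lies in $\mathcal D$. Its quotients are $\chi(t/R')\nabla U(t,t')+O(R'^{-\nu})$.

In (M), the function entering stage 4 has finite $N$ and compact spectrum avoiding zero. It therefore lies in $L^2$, and $N(U)=\||\partial|^{-a}U\|_2$. The products converge to it in $L^2$, with spectra in a fixed compact set avoiding zero, so their $N$ values converge too.

We obtain $\tilde U_i\in\mathcal D$ with quotients in a compact subinterval of the interior of $\mathcal J$. In (M), $\sum_iN(\tilde U_i)^2<1$. In (S), the spectra avoid $[-\zeta',\zeta']$ for some $\zeta'>1$.

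**Step 4: Feasibility in (b).** Let $u=h^s\sum_i(\tilde U_i)_{y_i,h}$. In (M), equation (5) gives $\|T_xu\|^2/r^2\to\sum_iN(\tilde U_i)^2<1$. In (S), equation (3) gives $\|T_xu\|\le r^{\zeta'^\alpha-o(1)}=o(r)$.

It remains to check the Hölder norm. We have $\|u\|_{C^m}=O(h^\nu)$. The quotients of a Schwartz function tend to zero as $|t|+|t'|\to\infty$. Choose $L\to\infty$ with $Lh\to0$ and, if there are two points, $Lh=o(|y_1-y_2|)$. The $i$th summand contributes $o(1)$ to $\nabla u(p,p')$ unless both $p$ and $p'$ are within $Lh$ of $y_i$. That happens for at most one $i$, and in that case $\nabla\bar f_x(p,p')=b+o(1)$. Since also $\sup|\nabla\bar f_x|<B_*$, we conclude that

$$\limsup_{r\to0}\ \sup|\nabla(\bar f_x+u)|<B_* .$$

Hence $\|\bar f_x+u\|_s\le B$ eventually. □

Lemma 1 shows that admissible functions are uniformly bounded, so $A_x<\infty$. A small multiple of any member of $\mathcal D$ with spectrum outside $[-1,1]$ is admissible, so $A_x>0$.

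### A.4 PROOFS OF THEOREM 2 AND COROLLARY 1

Put $\Gamma=2^{1-\gamma/2}$ and $H=\varepsilon^{1/2+1/s}$. Since $s<2$, we have $\varepsilon^{2/s}\ll H\ll\varepsilon$. Let $\mu_x^H$ be the distribution on $I$ with density $\chi_{p_x,H}/(H\int\chi)$. With $y=\pi_0(x)$, define

$$G_x(p,u)=R_x(p)-R_x(y)+pu(p)-yu(y),\qquad W_x(\mu_x,r)=\min_{u\in\mathcal U_x(r)}\int G_x(p,u)\,\mu_x(dp).$$

We first prove the following lemma.

**Lemma 2** (Values in one segment). *Let $s<2$ and $\ell(r)/\varepsilon^2\to l\in[0,\infty)$.*

*(a) If the step of a price $p$ tends to a finite $\tau\ne0$, then $\varepsilon^{-2}W_x(p,r)\to D_x(2\tau-\tau^2)-\Gamma c_xl$.*

*(b) $\liminf\varepsilon^{-2}W_x(\mu_x^H,r)\ge D_x-c_xl$.*

*(c) $\limsup\varepsilon^{-2}\min_{u\in\mathcal U_x(r)}\max_{p\in I}G_x(p,u)\le(D_x-c_xl)_+$.*

*Proof.* If $r=0$, only $u=0$ is feasible and the claims follow from Taylor's theorem. Assume that $r>0$, and note that $h=O(\varepsilon^{2/s})=o(H)$.

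(a) The map $U\mapsto-U(-\,\cdot)$ preserves $N$ and $\mathcal C$. Indeed, it preserves the range of the quotients when $s\le1$, and $\mathcal J$ is symmetric when $1<s<2$. In (M), the dilation $U\mapsto\zeta^sU(\cdot/\zeta)$ preserves $\mathcal C$ and multiplies $N$ by $\zeta^{s+a+1/2}$. Hence $\sup\{\pm U(0):U\in\mathcal C,\ N(U)\le t\}=A_xt^\gamma$, and

$$\sup_{(U_1,U_2)\text{ admissible}}\{U_1(0)-U_2(0)\}=A_x\max_{t_1^2+t_2^2\le1}(t_1^\gamma+t_2^\gamma)=\Gamma A_x .$$

In (S), the two functions are constrained separately, so the supremum is $2A_x=\Gamma A_x$.

Since $|p-y|/h\to\infty$, both parts of Lemma 1 apply at the points $y$ and $p$. They give

$$\max_{u\in\mathcal U_x(r)}\{yu(y)-pu(p)\}=\{\Gamma p_xA_x+o(1)\}h^s .$$

Now use (2) and $R_x(p)-R_x(y)=\varepsilon^2\{D_x(2\tau-\tau^2)+o(1)\}$.

(b) We have $\int R_x\,d\mu_x^H=R_x(p_x)-O(H^2)$. By (4), $\int u\,d\mu_x^H=o(\varepsilon^2)$ uniformly over $\mathcal U_x(r)$. The bound $\sup_{I'}|u|\le Ch^s$ and the decay of $\chi$ give $\int(p-p_x)u\,d\mu_x^H=o(\varepsilon^2)$. Finally, Lemma 1(a) at the single point $y$ gives $yu(y)\le\{p_xA_x+o(1)\}h^s$, uniformly in $u$. Together these prove (b).

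(c) Fix $\eta>0$. Lemma 1(b) provides an admissible $\tilde U\in\mathcal D$ with $\tilde U(0)\ge A_x-\eta$ such that $u=h^s\tilde U_{y,h}$ is eventually feasible. By translation invariance, $\tilde U\le A_x$ everywhere.

If $|p-y|\le H$, then $R_x(p)-R_x(y)=O(\varepsilon H)$, so $G_x(p,u)\le p_x\eta h^s+o(\varepsilon^2)$. If $|p-y|>H$, then $u(p)=o(h^s)$, so

$$G_x(p,u)\le D_x\varepsilon^2-p_x(A_x-\eta)h^s+o(\varepsilon^2).$$

Both bounds are uniform in $p$. Letting $\eta\to0$ proves (c). □

*Proof of Theorem 2.*

**Step 1: Dividing the radius among segments.** By (1),

$$W(\mu,r)=\min\Big\{\sum_xw_xW_x(\mu_x,r_x):\ \sum_xw_xr_x^2\le r^2\Big\}.$$

Let $\mathcal V=\{v\ge0:\sum_xw_xv_x^{2/\gamma}\le1\}$ in (M), and $\mathcal V=[0,1]^J$ in (S). For each $v\in\mathcal V$, the radii defined by $\ell(r_x)=v_x\ell(r)$ are feasible. Conversely, for feasible radii, every limit point of $(\ell(r_x)/\ell(r))_x$ as $r\to0$ lies in $\mathcal V$. In (S), this follows from $r_x\le r/\sqrt{w_x}$. By Hölder's inequality and its case of equality,

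$$\max_{v\in\mathcal V}\sum_xw_xz_xc_xv_x=n(z),\tag{6}$$

where $n(0)=0$. In Steps 2 and 3, let $\ell(r)/\varepsilon^2\to l\in(0,\infty)$.

**Step 2: Deterministic policies.** Assumption 1(ii) gives $R_x(p)\le R_x(p_x)-c(p-p_x)^2$ on $I$ for some $c>0$. A policy with $W(\pi,r)\ge0$ has nonnegative gain under $\bar f$, so its steps are bounded. Suppose that they converge to $\tau$, and put $z_x=1\{\tau_x\ne0\}$. Take $u_x=0$ where $z_x=0$, and apply Lemma 2(a) and (6) in the other segments. This gives

$$\limsup\varepsilon^{-2}W(\pi,r)\le\sum_xw_xz_xD_x\{1-(1-\tau_x)^2\}-\Gamma l\,n(z).\tag{7}$$

For the policy whose step vector is exactly $z\in\{0,1\}^J$, the unchanged segments contribute zero under every $u$. Step 1 and Lemma 2(a) then give the matching lower bound. Therefore

$$\varepsilon^{-2}M_{\rm det}(r)\longrightarrow\max_{z\in\{0,1\}^J}\Big\{\sum_xw_xz_xD_x-\Gamma l\,n(z)\Big\}.\tag{8}$$

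**Step 3: Lotteries.** For $z\in[0,1]^J$, draw from $\mu_x^H$ with probability $z_x$ and keep the baseline otherwise. By Lemma 2(b) and (6), this lottery satisfies $\liminf\varepsilon^{-2}W\ge\sum_xw_xz_xD_x-l\,n(z)$. In the other direction, Lemma 2(c) gives

$$\limsup\varepsilon^{-2}M_{\rm lot}(r)\le\min_{v\in\mathcal V}\ \max_{z\in[0,1]^J}\sum_xw_xz_x(D_x-lc_xv_x).$$

Both sets are convex and compact, and the objective is affine in each argument. The minimax theorem and (6) yield

$$\varepsilon^{-2}M_{\rm lot}(r)\longrightarrow\max_{z\in[0,1]^J}\Big\{\sum_xw_xz_xD_x-l\,n(z)\Big\}.\tag{9}$$

**Step 4: Conclusion.** The limit in (8) is above $\theta D$ when $\Gamma l<\Lambda_{\rm det}$ and below $\theta D$ when $\Gamma l>\Lambda_{\rm det}$. The same holds for (9), with $l$ compared to $\Lambda_{\rm lot}$. Since $M_{\rm det}$ and $M_{\rm lot}$ are nonincreasing and $\delta/\varepsilon^2\to\theta D$, part (i) follows.

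Apply (7) to $\pi^\star$ along any subsequence on which its steps converge, with $r=r_{\rm det}$ and $\Gamma l=\Lambda_{\rm det}$. The left side is $\theta D>0$, so $z\ne0$. Rearranging gives

$$\sum_xw_xz_xD_x(1-\tau_x)^2\le n(z)\{\Lambda(z)-\Lambda_{\rm det}\}\le0 .$$

Thus $\tau=z$ and $\Lambda(z)=\Lambda_{\rm det}$, which is part (ii).

By part (i), $\ell(r_{\rm lot})/\ell(r_{\rm det})\to\Gamma\Lambda_{\rm lot}/\Lambda_{\rm det}\ge\Gamma$. If $J=1$ or $\gamma=0$, then $n$ is linear on the cube. The maximum in (9) is then attained at a vertex for every $l$, so $\Lambda_{\rm lot}=\Lambda_{\rm det}$. Part (iii) follows by inverting $\ell$, since $\Gamma^{1/\gamma}=2^{(s+2a+1)/(2s)}$ in (M) and $\Gamma=2$ in (S). □

*Proof of Corollary 1.* By Theorem 1, the step of $\pi_{\rm sv}$ tends to $\sqrt\theta$. Lemma 2(a) and monotonicity in $r$ give

$$\frac{\ell\{r(\pi_{\rm sv})\}}{\varepsilon^2}\longrightarrow\frac{D(2\sqrt\theta-2\theta)}{\Gamma c_1}.$$

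Theorem 2(i) gives $\ell(r_{\rm det})/\varepsilon^2\to D(1-\theta)/(\Gamma c_1)$. Dividing proves the claim. □

### A.5 PROOF OF THEOREM 3

For $s=2$, the constraint on quotients reads $-B_1\le U''\le B_2$, where $B_1=B_*+b$ and $B_2=B_*-b$. Note that

$$\min_{0\le\vartheta\le1}\{B_1\vartheta^2+B_2(1-\vartheta)^2\}=\bar B/2,\quad\text{attained at }\vartheta_0=B_2/(B_1+B_2).\tag{10}$$

Let $\omega(t)=\sup\{U(0)-U(t):U\text{ admissible}\}$. This function is nonnegative and bounded. It is even, because $U\mapsto U(-\,\cdot)$ preserves admissibility. It is Lipschitz, because uniform bounds on $U$ and $U''$ give a uniform bound on $U'$. For $t>0$, define

$$F(t)=\omega(t)/t+\bar Bt/4,\qquad F(0)=\sup\{-U'(0):U\text{ admissible}\}\in(0,\infty).$$

**Lemma 3** (Cost of a short move). *For all $t>0$, $0\le F(t)-F(0)\le Ct^2$. In case (S), $\omega\le\varpi^2\bar B/4$, and $F(t)=\varpi\bar B/2$ for $0\le t\le\varpi$.*

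*Proof.*

**Step 1: Monotonicity.** For admissible $U$, let

$$g(t)=\frac{U(-\vartheta_0t)-U((1-\vartheta_0)t)}{t}=-\int_{-\vartheta_0}^{1-\vartheta_0}U'(ty)\,dy .$$

By (10), $g'(t)=-\int_{-\vartheta_0}^{1-\vartheta_0}yU''(ty)\,dy\ge-\bar B/4$. By translation invariance, $F(t)$ is the supremum over $U$ of the nondecreasing functions $g(t)+\bar Bt/4$. So $F$ is nondecreasing on $[0,\infty)$.

**Step 2: Upper bound.** The bound is immediate for $t\ge1$, so let $t<1$. Take an admissible $U$ and put $v=-U'$. Define $\tilde v=v$ outside $[0,t]$, and

$$\tilde v(y)=\min\{v(0)+B_1y,\ v(t)+B_2(t-y)\}\quad\text{on }[0,t].$$

Then $E=\tilde v-v$ is continuous, nonnegative and supported on $[0,t]$, with $\int E\le Ct^2$. If the tent $\tilde v$ peaks at $\vartheta t$, its peak exceeds its average over $[0,t]$ by $\{B_1\vartheta^2+B_2(1-\vartheta)^2\}t/2$. By (10),

$$\tilde v(\vartheta t)\ge\{U(0)-U(t)\}/t+\bar Bt/4 .$$

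Let $S(y)=\int_{-\infty}^yE$ and $S^\sharp=S-S*\phi_{1/4}$. The Fourier transform of $S^\sharp$ vanishes on $(-1,1)$ and is bounded by $Ct^2/|\xi|$ elsewhere. So $N(S^\sharp)\le Ct^2$ in (M), and $N(S^\sharp)=0$ in (S). Moreover,

$$-(U-S^\sharp)'=\tilde v-E*\phi_{1/4},\qquad\|E*\phi_{1/4}\|_{C^1}\le Ct^2 .$$

Since zero is interior to $\mathcal J$, the function $(U-S^\sharp)/(1+C't^2)$ is admissible for a constant $C'$. Evaluating its slope at $\vartheta t$ gives

$$(1+C't^2)F(0)\ge\{U(0)-U(t)\}/t+\bar Bt/4-Ct^2 .$$

Taking the supremum over $U$ proves the upper bound.

**Step 3: The severe case.** Let $\Xi$ be a $2\varpi$-periodic $C^1$ function of mean zero whose second derivative is $-B_1$ on one arc and $B_2$ on the complementary arc. We use the second-order case of the inequality of Hörmander (1954): *if $U$ is real and bounded, its spectrum avoids $(-1,1)$, and $-B_1\le U''\le B_2$, then $\min\Xi\le U\le\max\Xi$.*

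The first arc has length $2\varpi\vartheta_0$, so $\Xi'$ is a triangular wave with extreme values $\pm\varpi\bar B/2$. It follows that $\max\Xi-\min\Xi=\varpi^2\bar B/4$. This bounds $\omega$ and gives $F(\varpi)\le\varpi\bar B/2$. Since $\Xi$ is admissible, $F(0)\ge\varpi\bar B/2$. Monotonicity of $F$ finishes the proof. □

*Proof of Theorem 3.*

**Step 1: The limit problem.** Suppose that $h_1(r)/(\varepsilon|d_1|)\to L\in(0,\infty)$ and that the step of $\pi$ tends to $t\ge0$. Lemma 1 at the single point $\pi_0$ gives

$$\frac{W(\pi,r)}{\Delta}\longrightarrow g_L(t)=2t-t^2-\frac{2p_1}{\kappa_1}L^2\,\omega(t/L).$$

By Lemma 3,

$$g_L(t)=k_Lt-(1-\beta)t^2-e_L(t),\qquad k_L=2-\frac{2p_1}{\kappa_1}LF(0),\tag{11}$$

where $e_L(t)=(2p_1/\kappa_1)\,Lt\,\{F(t/L)-F(0)\}$ satisfies $0\le e_L(t)\le Ct^3/L$.

The steps of policies with $W\ge0$ are bounded and accumulate in $[0,2]$, and $g_L\le0$ beyond $2$. Hence $M_{\rm det}(r)/\Delta\to\max_{t\ge0}g_L(t)$. This maximum is at least $g_L(1)\ge1-CL^2$, and by (11) it is zero for large $L$. So $h_1(r_{\rm det})/\varepsilon$ stays in a compact subset of $(0,\infty)$. By Proposition 1, every limit point $\tau=\tau(\theta)$ satisfies, for some $L$,

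$$\theta=g_L(\tau)=\max_{t\ge0}g_L(t).\tag{12}$$

For $\theta\le1/2$, the inequality $\theta\ge1-CL^2$ bounds $L$ from below. Then $e_L(t)\le C_1t^3$, with $C_1$ independent of $\theta$.

**Step 2: The case $\beta<1$.** Since $\theta>0$, we have $k_L>0$. The quadratic part of (11) is maximized at $t_0=k_L/\{2(1-\beta)\}$. For $\theta\le1/2$ and every $t>0$, equation (12) gives $k_L\le\theta/t+t+C_1t^2$. Thus $t_0\to0$ as $\theta\to0$. Evaluating $g_L$ at $t_0$ and at $\tau$ gives

$$(1-\beta)t_0^2-C_1t_0^3\le\theta\le(1-\beta)\{t_0^2-(\tau-t_0)^2\}.$$

It follows that $\theta\sim(1-\beta)t_0^2$ and $\tau\sim t_0$, which proves the asymptotic formula.

In case (S), Lemma 3 gives

$$t_0=\frac{1-\beta\varpi L}{1-\beta},\qquad\theta\ge g_L(1)\ge1-\beta(\varpi L)^2 .$$

If $\theta\le1-\beta$, then $\varpi L\ge1$. Hence $t_0\le1\le\varpi L$ and $e_L(t_0)=0$. So $t_0$ is the unique maximizer of $g_L$, and $\theta=(1-\beta)\tau^2$.

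**Step 3: The case $\beta>1$.** For $\theta\le1/2$, equations (11) and (12) give

$$\theta\ge g_L(2\tau)\ge2\theta+2(\beta-1)\tau^2-8C_1\tau^3 .$$

Therefore $\tau\ge(\beta-1)/(4C_1)$. For $\theta>1/2$, the bound $g_L(\tau)\le2\tau$ gives $\tau>1/4$. □
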